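# Local large deviations and optimal fluctuations for spin glasses with Mattis interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-field vector spin glasses with a Mattis interaction $NG(m_N)$, at every temperature and with no convexity assumption. We first extend the free energy formula and the quenched large deviation principle of Chen and Issa to this setting. Our main results sharpen that principle when spins and patterns take finitely many values. The log-probability of an empirical measure is, up to normalization, a deterministic term of order $N$ plus $\sqrt N$ times a random field. The lattice derivatives of the first term converge. The field is asymptotically Gaussian and is Lipschitz in every $L^p$ down to the lattice spacing. We deduce a quenched ratio limit theorem, and we show that $m_N$ fluctuates on the scale $N^{-1/2}$. The lower bound holds at every external field, and the upper bound holds on average over the field.

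## 1. Introduction

### 1.1. Preamble

Chen and Issa [7] considered convex spin glasses with an added Mattis interaction. They identified the limit free energy and proved a quenched large deviation principle (LDP) for the magnetization $m_N$. Such a principle determines Gibbs probabilities up to a factor $e^{o(N)}$. We remove the convexity assumption. For discrete models, we also describe this factor precisely enough to compare two neighboring values of $m_N$ and to find the order of its fluctuations.

Consider their basic example, with an external field $x\in\mathbb R$ added:
$$
E_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i,j=1}^N g_{ij}\sigma_i\sigma_j+Nm_N^2+Nx\,m_N,\qquad m_N=\frac1N\sum_{i=1}^N\chi_i\sigma_i. \tag{1.1}
$$
Here $\sigma\in\{-1,1\}^N$, the $g_{ij}$ are standard Gaussian variables, the $\chi_i$ are uniform signs, and all are independent. Let $\langle\cdot\rangle_N$ be the Gibbs measure proportional to $e^{E_N}$.

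**Theorem 1.1.** *Let $\beta\ge0$.*

1. *For every bounded interval $\mathcal X$ of positive length, there are $c,C>0$ such that, for all $N$,*
$$
\frac c{\sqrt N}\le\int_{\mathcal X}\mathbb E\big\langle|m_N-\mathbb E\langle m_N\rangle_N|\big\rangle_N\,dx\le\frac C{\sqrt N}. \tag{1.2}
$$
2. *For every $x$, the rate function $I_x$ of $m_N$ has a locally Lipschitz derivative on $(-1,1)$. Almost surely, whenever attainable values $a_N$ of $m_N$ converge to $m\in(-1,1)$,*
$$
\frac{\langle\mathbf 1_{\{m_N=a_N+2/N\}}\rangle_N}{\langle\mathbf 1_{\{m_N=a_N\}}\rangle_N}\longrightarrow e^{-2I_x'(m)}.
$$

Non-convex models with Mattis interactions were treated at high temperature in [8]. Boursier, Chen, Ho, Issa and Mourrat [2] then found the limit free energy of general non-convex vector models, including those with a prescribed empirical measure; see also [3, 13]. Our non-convex LDP follows from their theorem by approximation. The refinements of the LDP are the main contribution of this paper.

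The usual bound on the fluctuations of $m_N$ combines convexity in the field with concentration of the free energy [18, Section 3.2]. It gives $N^{-1/4}$ in (1.2). The cavity method reaches the scale $N^{-1/2}$ in the replica-symmetric phase [19, 15]. We know of no earlier bound of this order for a deterministic field in the phase of broken replica symmetry.

Gaussian fluctuations of the free energy at all temperatures were proved for even mixed $p$-spin models with a field in [10]. The Sherrington–Kirkpatrick (SK) model with a ferromagnetic interaction was treated in [12], and finite-size estimates for the SK model are given in [1]. We obtain Gaussian fluctuations jointly in the empirical measure, for all discrete vector models, without using a Parisi formula or disorder chaos.

One tool is borrowed. Given a configuration sampled from the Gibbs measure, the disorder is strongly log-concave, and a transitive symmetry can remove the conditioning. This idea is credited in [2, 13] to Aronow and Lopatto, and it is developed in [2, 3, 13] to control overlaps. We apply it to the ratio of two neighboring constrained partition functions, which is an average over sites of nearly uncorrelated terms. We also apply it to the Wiener chaos expansion of the constrained free energy.

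### 1.2. Setting

We use the model of [7]. Let $P_1$ be a probability measure on the closed unit ball $\mathsf B$ of $\mathbb R^D$. A configuration $\sigma=(\sigma_1,\dots,\sigma_N)$ is viewed as a $D\times N$ matrix. Let $\xi:\mathbb R^{D\times D}\to\mathbb R$ be an everywhere absolutely convergent power series with $\xi(0)=0$. We assume that for each $N$ there is a centered Gaussian field with
$$
\mathbb E[H_N(\sigma)H_N(\sigma')]=N\xi(\sigma\sigma'^\intercal/N).
$$
**No convexity of $\xi$ is assumed.**

The patterns $(\chi_i)$ are i.i.d. with law $\lambda$ on $\mathbb R^L$. Given a bounded measurable $h:\mathsf B\times\mathbb R^L\to\mathbb R^d$, set
$$
\mathsf L_N=\frac1N\sum_{i=1}^N\delta_{(\sigma_i,\chi_i)},\qquad m_N=\mathsf L_N(h).
$$

Let $\mathcal Q_\infty$ be the set of bounded, increasing, right-continuous paths from $[0,1)$ to the positive semidefinite $D\times D$ matrices, and write $q(1)=q(1^-)$. Let $\mathfrak R$ be the Ruelle cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. Given $\mathfrak R$, let $w^q,w^q_1,w^q_2,\dots$ be independent centered $\mathbb R^D$-valued Gaussian fields with covariance $q(\alpha\wedge\alpha')$; see [9, Section 4]. The patterns, $H_N$ and the cascade variables are independent.

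Fix $t\ge0$ and $q\in\mathcal Q_\infty$. For continuous $G:\mathbb R^d\to\mathbb R$, define
$$
H_N^G=NG(m_N)+\sqrt{2t}H_N(\sigma)-Nt\xi\Big(\frac{\sigma\sigma^\intercal}N\Big)+\sqrt2\sum_{i=1}^Nw_i^q(\alpha)\cdot\sigma_i-q(1)\cdot\sigma\sigma^\intercal,
$$
$$
F_N^G=-\frac1N\log\iint e^{H_N^G}\,dP_1^{\otimes N}\,d\mathfrak R,
$$
and let $\langle\cdot\rangle_N^G$ be the associated Gibbs measure.

**The discrete case.** By this we mean that $q=0$ and that $P_1$ and $\lambda$ have finite supports $\mathsf A$ and $\mathsf S$, with $|\mathsf A|\ge2$. Let $\Lambda_s=\{i\le N:\chi_i=s\}$. In the discrete case we fix a sequence of patterns with $|\Lambda_s|/N\to\lambda_s$, which holds almost surely, and $\mathbb E$ integrates over $H_N$ only. We take $N$ large, so that in particular $|\Lambda_s|\ge\lambda_sN/2$. Constants may depend on $P_1,\lambda,\xi,t,h$.

Let $\mathcal K_N\subset\mathbb R^{\mathsf A\times\mathsf S}$ be the set of values of $\mathsf L_N$. Let $\mathcal K$ be the polytope of probability measures on $\mathsf A\times\mathsf S$ with second marginal $\lambda$. A *move* is a vector $e=\delta_{(b,s)}-\delta_{(a,s)}$ with $a\ne b$; we call $(a,s)$ its *source*.

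### 1.3. Main results

For a probability measure $\nu$ on $\mathsf B$ and paths $q',\mathbf p\in\mathcal Q_\infty$, put
$$
\psi_\nu(q')=\sup_y\Big\{\nu(y)-\mathbb E\log\iint e^{\sqrt2w^{q'}(\alpha)\cdot\tau-q'(1)\cdot\tau\tau^\intercal+y(\tau)}\,d\nu(\tau)\,d\mathfrak R(\alpha)\Big\},
$$
$$
\psi_\nu^*(\mathbf p)=\sup_{q'\in\mathcal Q_\infty}\Big\{\int_0^1\mathbf p\cdot q'-\psi_\nu(q')\Big\},
$$
where $y$ ranges over bounded measurable functions on $\mathsf B$.

Let $\mathcal M$ be the set of probability measures $\rho=\rho_\chi(d\tau)\lambda(d\chi)$ on $\mathsf B\times\mathbb R^L$. Call $\rho$ *simple* if $\rho_\chi$ equals a constant $\nu_s$ on each cell of a finite partition of $\mathbb R^L$, the cells having masses $\lambda_s>0$. For such $\rho$, define
$$
\mathcal F(\rho)=\sup_{(\mathbf p_s)}\Big\{\int_0^1\big(q\cdot\mathbf p+t\xi(\mathbf p)\big)-\sum_s\lambda_s\psi^*_{\nu_s}(\mathbf p_s)\Big\},\qquad\mathbf p=\sum_s\lambda_s\mathbf p_s, \tag{1.3}
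$$
with each $\mathbf p_s\in\mathcal Q_\infty$. We rely on the following result. It is the multi-species theorem of [2] for the covariance function $(a_s)\mapsto\xi(\sum_sa_s)$, with the paths rescaled by $\lambda_s$.

**Theorem 1.2** ([2, Theorem 2.4]). *Divide the sites into finitely many groups with limiting proportions $\lambda_s>0$. Replace $P_1^{\otimes N}$ by the uniform measure on the configurations that have a prescribed empirical measure $\eta_{N,s}$ on each group. If $\eta_{N,s}\to\nu_s$ weakly for each $s$, then the expected free energy with $G=0$ converges to the right side of (1.3).*

By Lemma 4.1 below, $\mathcal F$ extends by continuity to $\mathcal M$. With $\operatorname{Ent}$ denoting relative entropy, set
$$
J(\rho)=\operatorname{Ent}(\rho\,|\,P_1\otimes\lambda)+\mathcal F(\rho),\qquad J^G(\rho)=J(\rho)-G(\rho(h)),
$$
$$
I(m)=\lim_{r\downarrow0}\inf\{J(\rho):\rho\in\mathcal M,\ |\rho(h)-m|<r\}.
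$$

**Theorem 1.3 (LDP without convexity).** *In the general setting, the following holds almost surely, for all continuous $G$ at once. We have*
$$
\lim_{N\to\infty}F_N^G=\inf_{\mathcal M}J^G=\inf_{\mathbb R^d}(I-G),
$$
*and $m_N$ satisfies an LDP under $\langle\cdot\rangle_N^G$ with rate function $I-G-\inf(I-G)$. The expectation of $F_N^G$ has the same limit.*

For convex $\xi$, uniqueness of rate functions identifies $I$ with the function $\varphi^*$ of [7].

The remaining results concern the discrete case. For $\rho\in\mathcal K_N$, let $Z_N(\rho)$ be the average of $e^{H_N^0(\sigma)}$ over $\{\sigma:\mathsf L_N=\rho\}$, and write
$$
\log Z_N(\rho)=-N\mathcal F_N(\rho)+\sqrt N\,W_N(\rho),
$$
with $\mathcal F_N$ deterministic and $W_N$ centered. Let $\pi_N(\rho)=P_1^{\otimes N}\{\mathsf L_N=\rho\}$. For every $G$, we then have
$$
\langle\mathbf 1_{\{\mathsf L_N=\rho\}}\rangle_N^G\ \propto\ \gamma_N(\rho)\,e^{\sqrt NW_N(\rho)},\qquad\gamma_N(\rho)\ \propto\ \pi_N(\rho)\,e^{N(G(\rho(h))-\mathcal F_N(\rho))}, \tag{1.4}
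$$
where $\gamma_N$ is a deterministic probability measure on $\mathcal K_N$.

**Theorem 1.4 (Local large deviations).** *In the discrete case, the following hold.*

1. *The function $\mathcal F$ has a Lipschitz gradient on $\mathcal K$, boundary included. If $\rho_N\to\rho$ and both $\rho_N$ and $\rho_N+e/N$ belong to $\mathcal K_N$, for a move $e$, then*
$$
N\big(\mathcal F_N(\rho_N+e/N)-\mathcal F_N(\rho_N)\big)\to\nabla\mathcal F(\rho)\cdot e.
$$
2. *For every $p<\infty$ and all $\rho,\rho'\in\mathcal K_N$,*
$$
\|W_N(\rho)\|_{L^p}\le C_p,\qquad\|W_N(\rho)-W_N(\rho')\|_{L^p}\le C_p|\rho-\rho'|. \tag{1.5}
$$
3. *The field $W_N$ is asymptotically Gaussian. That is, if $f_N=\sum_{j=1}^lc_jW_N(\rho_N^j)$ with fixed $c_j\in\mathbb R$ and arbitrary $\rho_N^j\in\mathcal K_N$, then*
$$
\mathbb Ee^{if_N}-e^{-\operatorname{Var}(f_N)/2}\to0.
$$
*Moreover, if $\rho_N\to\rho$ and $\bar\tau_s$ is the mean of $\rho_s$, then*
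$$
\liminf\operatorname{Var}W_N(\rho_N)\ge2t\,\xi\Big(\sum_s\lambda_s\bar\tau_s\bar\tau_s^\intercal\Big).
$$

By (1.5), the disorder changes the log-ratio of the probabilities of two points at distance $r$ by $O(r\sqrt N)$. This is negligible against the moderate deviation speed $Nr^2$ as soon as $r\gg N^{-1/2}$.

For $x\in\mathbb R^{\mathsf A\times\mathsf S}$, let $\langle\cdot\rangle_N^{G,x}$ be the Gibbs measure with the external field $\sum_ix(\sigma_i,\chi_i)$ added to $H_N^G$.

**Theorem 1.5 (Optimal fluctuations).** *In the discrete case, the following hold.*

1. *There is $C<\infty$ such that, for every $G$ and every cube $\square\subset\mathbb R^{\mathsf A\times\mathsf S}$ of side $\delta\le1$,*
$$
\frac1{|\square|}\int_\square\mathbb E\big\langle|m_N-\mathbb E\langle m_N\rangle_N^{G,x}|\big\rangle_N^{G,x}\,dx\le\frac C{\delta\sqrt N}.
$$
2. *Let $G$ be $C^2$, and let $y\in\mathbb R^d$ be such that $y\cdot h(\cdot,s)$ is non-constant on $\mathsf A$ for some $s\in\mathsf S$. There is $C<\infty$, locally uniform in $x$, such that for all $r\ge0$,*
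$$
\mathbb E\sup_{z\in\mathbb R}\big\langle\mathbf 1_{\{|y\cdot m_N-z|\le r\}}\big\rangle_N^{G,x}\le C\big(r\sqrt N+N^{-1/2}\big).
$$

In the next statement, $W_N$ is extended to $\mathcal K$ by evaluation at a nearest point of $\mathcal K_N$.

**Corollary 1.6.** *In the discrete case, the following hold.*

1. *Let $G$ be $C^1$. Almost surely, for every move $e$ and every sequence $\rho_N\in\mathcal K_N$ converging to a point $\rho$ with positive entries,*
$$
\frac{\langle\mathbf 1_{\{\mathsf L_N=\rho_N+e/N\}}\rangle_N^G}{\langle\mathbf 1_{\{\mathsf L_N=\rho_N\}}\rangle_N^G}\to e^{-\nabla J^G(\rho)\cdot e}.
$$
2. *Let $G$ be continuous and $\mathcal U\subset\mathbb R^d$ be Borel. Suppose that $J^G$ has a unique minimizer $\rho_*$ on $\mathcal K$. Suppose also that it has a unique minimizer $\rho_{\mathcal U}$ on $\{\rho(h)\in\overline{\mathcal U}\}$, and that the infimum over $\{\rho(h)\in\mathcal U^\circ\}$ is the same. Then*
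$$
\log\langle\mathbf 1_{\{m_N\in\mathcal U\}}\rangle_N^G=\log\gamma_N\{\rho(h)\in\mathcal U\}+\sqrt N\big(W_N(\rho_{\mathcal U})-W_N(\rho_*)\big)+o_{\mathbb P}(\sqrt N).
$$

**Remark 1.7.** Theorems 1.4 and 1.5 are proved only in the discrete case. The field $W_N$ is centered at its finite-volume mean, and we do not identify the limit of its covariance. The bound in Theorem 1.5(1) cannot hold at every $x$ for general $G$: in (1.1) with $\beta=x=0$, the magnetization concentrates near two opposite values. We do not know whether it holds at every $x$ when $\xi$ is convex and $G=0$.

### 1.4. Specializing to concrete models

As explained in [7], the term $-Nt\xi(\sigma\sigma^\intercal/N)$ can be cancelled by appending $\tau\tau^\intercal$ to $h$ and modifying $G$. Our results therefore cover models without this correction, and they apply to the self-overlap. The discrete case includes Ising and Potts spins, the bipartite model $\xi(a)=a_{11}a_{22}$, and any fixed number of Hopfield patterns.

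In (1.1), the substitution $\sigma_i\to\chi_i\sigma_i$, $g_{ij}\to\chi_i\chi_jg_{ij}$ removes the patterns. We may thus take $\mathsf A=\{-1,1\}$, $|\mathsf S|=1$, $\xi(a)=a^2$, $t=\beta^2/2$ and $h(\tau)=\tau$. A move changes $m_N$ by $\pm2/N$. If the vector field is uniform on a unit square, the scalar field $(x(1)-x(-1))/2$ has a density bounded below on an interval of length $1/2$.

The upper bound in (1.2) therefore follows from Theorem 1.5(1). The lower bound follows from Theorem 1.5(2), with $r$ a small multiple of $N^{-1/2}$. Part (2) of Theorem 1.1 follows from Theorem 1.4(1) and Corollary 1.6(1).

### 1.5. Organization of the paper

Section 2 estimates the first and second differences of the constrained free energy. Section 3 proves its asymptotic normality. Neither section uses Theorem 1.2. Section 4 contains the proofs of the main results.

## 2. Increments of the constrained free energy

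In Sections 2 and 3 we are in the discrete case. We call the elements $n$ of $N\mathcal K_N$ *count vectors*, and set $\Sigma(n)=\{\sigma:N\mathsf L_N=n\}$.

Write $\sqrt{2t}H_N(\sigma)=g\cdot v_\sigma$, where $g$ is a standard Gaussian vector in the finite-dimensional Euclidean space $\mathcal H$ spanned by the vectors $v_\sigma$, $\sigma\in\mathsf A^N$. Thus
$$
v_\sigma\cdot v_{\sigma'}=2tN\xi(\sigma\sigma'^\intercal/N). \tag{2.1}
$$
A permutation $\pi$ of the sites preserves these inner products, so it induces an orthogonal map of $\mathcal H$ sending $v_\sigma$ to $v_{\pi\sigma}$. Define
$$
\Psi(n)=\log\frac1{|\Sigma(n)|}\sum_{\sigma\in\Sigma(n)}e^{g\cdot v_\sigma}.
$$
The self-overlap is constant on $\Sigma(n)$. Hence, for $\rho=n/N$,
$$
\sqrt NW_N(\rho)=\Psi(n)-\mathbb E\Psi(n),\qquad\mathcal F_N(\rho)=-\frac1N\mathbb E\Psi(n)+t\xi\Big(\int\tau\tau^\intercal d\rho\Big). \tag{2.2}
$$

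For a nonzero deterministic measure $\mu$ on $\mathsf A^N$, let $\langle\cdot\rangle_\mu$ be the Gibbs measure proportional to $e^{g\cdot v_\sigma}\mu(\sigma)$. When $\mu$ is uniform on $\Sigma(n)$, we write $\langle\cdot\rangle_n$. Let $\mathbb E_\sigma$ denote expectation over $g$ under $\mathbb E\langle\cdot\rangle_\mu$, conditionally on the sampled configuration $\sigma$. Let $\|\cdot\|_{p,\sigma}$ be the corresponding norms.

**Lemma 2.1.** *Let $u\in\mathcal H$, $p\ge2$, and let $f$ be smooth, with $f$ and $\nabla f$ of at most exponential growth. Then*
$$
\|f-\mathbb E_\sigma f\|_{p,\sigma}\le C_p\|\nabla f\|_{p,\sigma},\qquad\mathbb E_\sigma e^{u\cdot(g-\mathbb E_\sigma g)}\le e^{|u|^2/2}, \tag{2.3}
$$
$$
\mathbb E_\sigma[f\,u\cdot g]=\mathbb E_\sigma\big[f\,u\cdot(v_\sigma-\langle v\rangle_\mu)+u\cdot\nabla f\big], \tag{2.4}
$$
*where $C_p$ depends only on $p$.*

*Proof.* The conditional density of $g$ is proportional to
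$$
\exp\Big(-\tfrac12|g-v_\sigma|^2-\log\sum_{\sigma'}\mu(\sigma')e^{g\cdot v_{\sigma'}}\Big).
$$
The logarithm of the sum is convex in $g$. By Caffarelli's theorem [4], this law is the image of the standard Gaussian measure under a $1$-Lipschitz map. It thus inherits the Gaussian inequalities (2.3). Identity (2.4) is integration by parts. ∎

Consider two moves $e=\delta_{(b,s)}-\delta_{(a,s)}$ and $e'=\delta_{(b',s')}-\delta_{(a',s')}$, possibly equal. For $\sigma\in\Sigma(n)$, put
$$
\mathcal I=\{i\in\Lambda_s:\sigma_i=a\},\qquad\mathcal I'=\{j\in\Lambda_{s'}:\sigma_j=a'\}.
$$
For $i\in\mathcal I$, let $\sigma^i$ be $\sigma$ with its $i$-th spin changed to $b$. For $j\in\mathcal I'\setminus\{i\}$, let $\sigma^{ij}$ be $\sigma^i$ with its $j$-th spin changed to $b'$. Define
$$
X=\operatorname*{avg}_{i\in\mathcal I}e^{g\cdot(v_{\sigma^i}-v_\sigma)},\qquad Y=\operatorname*{avg}_{i\in\mathcal I,\ j\in\mathcal I',\ i\ne j}e^{g\cdot(v_{\sigma^{ij}}-v_\sigma)},
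$$
and define $X'$ like $X$, with $e'$ in place of $e$. If $\sigma$ is uniform on $\Sigma(n)$ and the sites are chosen uniformly, then by symmetry $\sigma^i$ is uniform on $\Sigma(n+e)$ and $\sigma^{ij}$ is uniform on $\Sigma(n+e+e')$. Therefore
$$
e^{\Psi(n+e)-\Psi(n)}=\langle X\rangle_n,\qquad e^{\Psi(n+e+e')-\Psi(n)}=\langle Y\rangle_n. \tag{2.5}
$$

**Lemma 2.2.** *Fix $c>0$, and suppose that $|\mathcal I|,|\mathcal I'|\ge cN\ge2$. For $p\ge2$, uniformly in $\mu$ and $\sigma$,*
$$
\|X^{\pm1}\|_{p,\sigma}+\|Y^{\pm1}\|_{p,\sigma}\le C_p, \tag{2.6}
$$
$$
\|X-\mathbb E_\sigma X\|_{p,\sigma}+\|Y-XX'\|_{p,\sigma}\le C_pN^{-1/2}, \tag{2.7}
$$
$$
|\mathbb E_\sigma[Y-XX']|\le C/N. \tag{2.8}
$$

*Proof.* Let $u_i=v_{\sigma^i}-v_\sigma$, let $u_j'$ be the analogous vector for $e'$, and let $z_{ij}=v_{\sigma^{ij}}-v_\sigma-u_i-u_j'$. An overlap is a sum of single-site terms of size at most $1/N$. Taylor's formula in (2.1) thus gives, for every $\sigma'\in\mathsf A^N$ and all distinct $i,k\in\mathcal I$,
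$$
|u_i\cdot v_{\sigma'}|\le C,\qquad|z_{ij}\cdot v_{\sigma'}|\le\frac CN,\qquad|u_i\cdot u_k|\le\frac CN. \tag{2.9}
$$
For the last bound, we used that $\sigma^i(\sigma^k)^\intercal=\sigma\sigma^\intercal+(b-a)a^\intercal+a(b-a)^\intercal$, so that $u_i\cdot u_k$ is a mixed second difference. Each of $u_i,u_j',z_{ij}$ is a signed sum of at most four vectors $v_{\sigma'}$. Hence
$$
|u_i|^2\le C,\qquad|z_{ij}|^2+|z_{ij}\cdot(u_i+u_j')|\le C/N.
$$

By (2.4) with $f=1$, we have $|\mathbb E_\sigma\,g\cdot u_i|\le C$ and $|\mathbb E_\sigma\,g\cdot z_{ij}|\le C/N$. By (2.3), the variables $X_i=e^{g\cdot u_i}$, $X_j'=e^{g\cdot u_j'}$ and $e^{g\cdot z_{ij}}$ have bounded positive and negative moments of every order, and $\|g\cdot z_{ij}\|_{p,\sigma}\le C_pN^{-1/2}$. Jensen's inequality now gives (2.6).

Next, by (2.9),
$$
|\nabla X|^2=\frac1{|\mathcal I|^2}\sum_{i,k\in\mathcal I}X_iX_k\,u_i\cdot u_k\le\frac CN\operatorname*{avg}_{i\in\mathcal I}X_i^2 .
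$$
Together with (2.3), this bounds the first term in (2.7).

Finally, $Y$ is the average of $X_iX_j'e^{g\cdot z_{ij}}$ over $i\ne j$. Expanding the last factor and restoring the diagonal terms, we get
$$
Y=XX'+\operatorname*{avg}_{i\ne j}X_iX_j'\,g\cdot z_{ij}+R,\qquad\|R\|_{p,\sigma}\le C_p/N.
$$
This completes the proof of (2.7). By (2.4) and (2.9),
$$
\mathbb E_\sigma[X_iX_j'\,g\cdot z_{ij}]=\mathbb E_\sigma\big[X_iX_j'\,z_{ij}\cdot(v_\sigma-\langle v\rangle_\mu+u_i+u_j')\big]=O(1/N),
$$
which proves (2.8). ∎

**Proposition 2.3.**

1. *If $n$ and $n+e$ are count vectors and $\Delta=\Psi(n+e)-\Psi(n)$, then $|\mathbb E\Delta|\le C$ and $\|\Delta-\mathbb E\Delta\|_{L^p}\le C_pN^{-1/2}$.*
2. *For every count vector $n$, there is an affine function that agrees with $\mathbb E\Psi$ up to $C/N$ at all count vectors within two moves of $n$.*

*Proof.* Let $c=\min_s\lambda_s/(4|\mathsf A|)$. Suppose first that the entries of $n$ at the sources of $e$ and $e'$ are at least $cN$. Take $\mu$ uniform on $\Sigma(n)$.

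The permutations preserving each $\Lambda_s$ act transitively on $\Sigma(n)$, and their joint action on $(\sigma,g)$ preserves both $X$ and the joint law. Hence $\ell=\mathbb E_\sigma X$ does not depend on $\sigma\in\Sigma(n)$. The same holds for $\ell'=\mathbb E_\sigma X'$. By (2.6), both lie in $[1/C,C]$. Lemma 2.2 and Jensen's inequality give
$$
\|\langle X\rangle_n-\ell\|_{L^p}+\|\langle Y\rangle_n-\ell\ell'\|_{L^p}\le C_pN^{-1/2},
$$
$$
\mathbb E\langle X\rangle_n=\ell,\qquad\mathbb E\langle Y\rangle_n=\ell\ell'+O(1/N).
$$
They also show that $\langle X\rangle_n$ and $\langle Y\rangle_n$ have bounded negative moments. For $x,\ell>0$, we have
$$
\Big|\log\frac x\ell\Big|\le|x-\ell|(x^{-1}+\ell^{-1}),\qquad\Big|\log\frac x\ell-\frac{x-\ell}\ell\Big|\le(x-\ell)^2(x^{-2}+\ell^{-2}).
$$
By (2.5), the first inequality proves part (1) for such moves. The second gives
$$
\mathbb E\log\langle X\rangle_n=\log\ell+O(1/N),\qquad\mathbb E\log\langle Y\rangle_n=\log(\ell\ell')+O(1/N).
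$$
Consequently,
$$
\big|\mathbb E[\Psi(n+e+e')-\Psi(n+e)-\Psi(n+e')+\Psi(n)]\big|\le C/N. \tag{2.10}
$$

Now let $n$ be arbitrary. For each $s$, choose $a_s$ maximizing $n(\cdot,s)$, so that $n(a_s,s)\ge2cN$. For a move $e=\delta_{(b,s)}-\delta_{(a,s)}$, both $n$ and $n+e$ are obtained from $n-\delta_{(a,s)}+\delta_{(a_s,s)}$ by at most one move with source $(a_s,s)$. This proves part (1) in general.

For part (2), use the entries at $(b,s)$, $b\ne a_s$, as coordinates. The count vectors within two moves of $n$ lie in the box
$$
\prod_{s,\ b\ne a_s}\big[\max(n(b,s)-2,0),\ n(b,s)+2\big].
$$
Every integer point of this box is a count vector whose entries at the $(a_s,s)$ are at least $cN$. The coordinate directions are moves with these sources. So (2.10) bounds all second differences of $\mathbb E\Psi$ on the box. A first-order expansion from its lowest corner gives the claim. ∎

**Lemma 2.4.** *The bounds (1.5) hold. Moreover, for every deterministic $\mathcal A\subset\mathcal K_N$ of diameter at most $r$,*
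$$
\big\|\max_{\mathcal A}W_N-\min_{\mathcal A}W_N\big\|_{L^p}\le C_p\,r. \tag{2.11}
$$

*Proof.* We have $|\nabla\Psi|\le\max_\sigma|v_\sigma|\le C\sqrt N$, so the first bound in (1.5) is Gaussian concentration. Two points $\rho,\rho'\in\mathcal K_N$ can be joined inside $\mathcal K_N$ by at most $CN|\rho-\rho'|$ steps of the form $e/N$. By Proposition 2.3(1), each step changes $W_N$ by at most $C_p/N$ in $L^p$. This gives the second bound.

For (2.11), we may assume $p>\kappa:=|\mathsf A||\mathsf S|$. The set $\mathcal A$ has a $2^{-l}r$-net with at most $C2^{\kappa l}$ points. Chaining along these nets bounds the left side by $C_p\sum_l2^{\kappa l/p}2^{-l}r$. ∎

## 3. Asymptotic normality of the constrained free energy

Let $f=f_N$ be as in Theorem 1.4(3). It is a smooth centered function of $g$ with $|\nabla f|\le C$. It is invariant under the group $\Gamma_N=\prod_s\operatorname{Alt}(\Lambda_s)$ of permutations that are even on each $\Lambda_s$. We use two facts about this group.

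- It acts transitively on each $\Sigma(n)$. Indeed, for large $N$, every configuration is fixed by a transposition within each $\Lambda_s$.
- It acts trivially in every representation of dimension less than $\min_s|\Lambda_s|-1$. Indeed, for $m\ge7$, a nontrivial representation of the alternating group on $m$ letters has dimension at least $m-1$ [14, Section 2.5].

**Lemma 3.1.** *For every $\Gamma_N$-invariant polynomial $Q$ on $\mathcal H$,*
$$
\operatorname{Var}(\nabla f\cdot\nabla Q)\le C\,\mathbb E\|\nabla^2Q\|_{\rm op}^2 .
$$

*Proof.* It suffices to treat $f=W_N(n/N)$. In this case $\nabla f\cdot\nabla Q=N^{-1/2}\langle v_\sigma\cdot\nabla Q\rangle_n$. By transitivity, $\ell=\mathbb E_\sigma[v_\sigma\cdot\nabla Q]$ is the same for all $\sigma\in\Sigma(n)$. Jensen's inequality and (2.3) give
$$
\operatorname{Var}(\nabla f\cdot\nabla Q)\le\frac1N\mathbb E\big\langle(v_\sigma\cdot\nabla Q-\ell)^2\big\rangle_n\le\frac CN\mathbb E\big\langle|\nabla^2Q\,v_\sigma|^2\big\rangle_n .
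$$
We conclude using $|v_\sigma|^2\le CN$. ∎

Let $\mathbf I_k$ denote the multiple Wiener integral of order $k$; see [16] for the standard facts used below. We have $f=\sum_{k\ge1}\mathbf I_k(T_k)/k!$, where the symmetric tensors $T_k=\mathbb E\nabla^kf$ are $\Gamma_N$-invariant. They satisfy
$$
\mathbb E[f\,\mathbf I_k(V)]=T_k\cdot V,\qquad\sum_{k\ge1}\frac k{k!}|T_k|^2=\mathbb E|\nabla f|^2\le C. \tag{3.1}
$$
For a symmetric tensor $V$ of order $k$, let $\|V\|_{(r)}$ be its operator norm as a map $\mathcal H^{\otimes(k-r)}\to\mathcal H^{\otimes r}$. The contraction of $r$ indices satisfies $|V\otimes_rV'|\le\|V\|_{(r)}|V'|$.

**Proposition 3.2.** *For all fixed $1\le r<k$, we have $\|T_k\|_{(r)}\to0$ as $N\to\infty$.*

*Proof.* We argue by induction on $r$. Assume the claim for all smaller values of $r$, which is vacuous if $r=1$. Suppose that $\theta=\|T_k\|_{(r)}$ stays bounded away from zero along a subsequence. Choose unit singular vectors $V\in\mathcal H^{\otimes r}$ and $V'\in\mathcal H^{\otimes(k-r)}$ with $T_kV'=\theta V$ and $T_k^\intercal V=\theta V'$. Both are symmetric tensors.

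The tensor $V$ lies in the top eigenspace of $T_kT_k^\intercal$. This space is stable under $\Gamma_N$, and its dimension is at most $|T_k|^2/\theta^2$, which is bounded. For large $N$, the group therefore acts trivially on it. So $Q=\mathbf I_r(V)$ is an invariant polynomial.

Since $V=T_kV'/\theta$, the induction hypothesis gives
$$
\|V\|_{(j)}\le\theta^{-1}\|T_k\|_{(j)}\to0,\qquad1\le j<r. \tag{3.2}
$$
We apply the product formula to the entries of $(\nabla^2Q)^2$, as in the proof of the second-order Poincaré inequality in [17] (see also [6]). This yields
$$
\mathbb E\|\nabla^2Q\|_{\rm op}^4\le\mathbb E|(\nabla^2Q)^2|^2\le C_r\sum_{j=1}^{r-1}|V\otimes_jV|^2\to0.
$$
By Lemma 3.1, $\operatorname{Var}(\nabla f\cdot\nabla Q)\to0$. The variable $Q'=\mathbf I_{k-r}(V')$ is centered and bounded in $L^2$. Hence
$$
\mathbb E[Q'\,\nabla f\cdot\nabla Q]\to0. \tag{3.3}
$$

We now compute this expectation. Gaussian integration by parts and the product formula give
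$$
\begin{aligned}
\mathbb E[Q'\,\nabla f\cdot\nabla Q]&=\mathbb E\big[f\,(rQQ'-\nabla Q\cdot\nabla Q')\big]\\
&=\sum_{j=0}^{\min(r,k-r)}(r-j)\,j!\binom rj\binom{k-r}j\,\mathbb E\big[f\,\mathbf I_{k-2j}(V\otimes_jV')\big].
\end{aligned}
$$
The term $j=0$ equals $r\,T_k\cdot(V\otimes V')=r\theta$. The term $j=r$, if present, vanishes. The other terms tend to zero by (3.2). So (3.3) forces $\theta\to0$, a contradiction. ∎

## 4. Proofs of main results

### 4.1. Local large deviations

*Proof of Theorem 1.4.* Part (2) is contained in Lemma 2.4.

For part (1), let $T$ be the span of the moves. For $\rho\in\mathcal K_N$, choose $a_s$ maximizing $\rho(\cdot,s)$. The moves with sources $(a_s,s)$ form a basis of $T$. Define $D_N(\rho)\in T$ by requiring
$$
D_N(\rho)\cdot e=N\big(\mathcal F_N(\rho+e/N)-\mathcal F_N(\rho)\big)
$$
for these moves. The last term in (2.2) is smooth in $\rho$. Proposition 2.3 therefore shows that $D_N$ is bounded and that, for all $\rho$ and $\rho'=\rho+e/N$ in $\mathcal K_N$,
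$$
|D_N(\rho')-D_N(\rho)|\le\frac CN,\qquad|\mathcal F_N(\rho')-\mathcal F_N(\rho)-D_N(\rho)\cdot(\rho'-\rho)|\le\frac C{N^2}. \tag{4.1}
$$
Summing along a path of moves, we obtain for all $\rho,\rho'\in\mathcal K_N$ that $|D_N(\rho')-D_N(\rho)|\le C|\rho'-\rho|$ and
$$
|\mathcal F_N(\rho')-\mathcal F_N(\rho)-D_N(\rho)\cdot(\rho'-\rho)|\le C|\rho'-\rho|^2.
$$

Let $\rho_N\to\rho$, and let $y$ be a limit point of $D_N(\rho_N)$. By Theorem 1.2,
$$
|\mathcal F(\rho')-\mathcal F(\rho)-y\cdot(\rho'-\rho)|\le C|\rho'-\rho|^2\qquad\text{for all }\rho'\in\mathcal K.
$$
Since $\mathcal K-\rho$ is convex and spans $T$, this determines $y$. Hence $\nabla\mathcal F(\rho)$ exists and is the limit of $D_N(\rho_N)$. It inherits the Lipschitz bound, and (4.1) gives the stated convergence.

For part (3), pass to any subsequence along which every $|T_k|$ converges. By Proposition 3.2, $|T_k\otimes_rT_k|\to0$ for $1\le r<k$. By (3.1), the chaoses of order larger than $K$ contribute at most $C/K$ to the variance. These are the hypotheses of the central limit theorem for chaos expansions [16, Theorem 6.3.1]. Thus $f_N$ converges in law to a centered Gaussian variable with variance $\lim\operatorname{Var}(f_N)$. Every subsequence has a further subsequence of this kind, so asymptotic normality follows.

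Finally, $\operatorname{Var}\Psi(n)\ge|\mathbb E\nabla\Psi(n)|^2=|\mathbb E\langle v_\sigma\rangle_n|^2$. The law of $\sigma$ under $\mathbb E\langle\cdot\rangle_n$ is uniform on $\Sigma(n)$. So the right side is $2tN$ times the mean of $\xi(\sigma\sigma'^\intercal/N)$ for two independent uniform samples. Their overlap converges in probability to $\sum_s\lambda_s\bar\tau_s\bar\tau_s^\intercal$, which gives the lower bound on the variance. ∎

*Proof of Corollary 1.6.* The set $\mathcal K_N$ has polynomial size. By (1.5) with large $p$ and the Borel–Cantelli lemma, almost surely
$$
\max_{\rho,e}\sqrt N\,|W_N(\rho+e/N)-W_N(\rho)|\to0.
$$
For $e=\delta_{(b,s)}-\delta_{(a,s)}$ and $n=N\rho$, we have
$$
\frac{\pi_N(\rho+e/N)}{\pi_N(\rho)}=\frac{n(a,s)}{n(b,s)+1}\,\frac{P_1(b)}{P_1(a)}. \tag{4.2}
$$
Part (1) follows from these two facts, (1.4) and Theorem 1.4(1).

By Stirling's formula and Theorem 1.2, $\gamma_N$ satisfies an LDP with rate function $J^G-\min J^G$. Under the hypotheses of part (2), the measure $\gamma_N(\,\cdot\mid\rho(h)\in\mathcal U)$ thus gives mass at most $e^{-c(r)N}$ to the complement of the ball of radius $r$ around $\rho_{\mathcal U}$. By Lemma 2.4, $\max|W_N|$ is tight, and the oscillation of $W_N$ on this ball is $O(r)$ in $L^1$. Letting $N\to\infty$ and then $r\to0$, we get
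$$
N^{-1/2}\log\gamma_N\big(e^{\sqrt NW_N}\,\big|\,\rho(h)\in\mathcal U\big)=W_N(\rho_{\mathcal U})+o_{\mathbb P}(1).
$$
Subtracting the same identity for $\mathcal U=\mathbb R^d$ and using (1.4) proves part (2). ∎

### 4.2. Fluctuations of the magnetization

*Proof of Theorem 1.5(1).* Let $\kappa=|\mathsf A||\mathsf S|$, and define
$$
\phi(x)=\frac1N\log\gamma_N(e^{Nx\cdot\rho}),\qquad\gamma^x\propto e^{Nx\cdot\rho}\gamma_N,\qquad\rho^x=\nabla\phi(x).
$$
Thus $\rho^x$ is the mean of the deterministic probability measure $\gamma^x$. The law of $\mathsf L_N$ under $\langle\cdot\rangle_N^{G,x}$ is $\nu^x\propto e^{\sqrt NW_N}\gamma^x$. Set $U(\rho)=\sqrt N|\rho-\rho^x|_\infty$. By the triangle inequality, it suffices to bound the average of $\mathbb E\nu^x(U)$ over $\square$ by $C/\delta$.

*Step 1: the deterministic measure.* For an integer $K\ge1$, let $B_K(x)=\log\gamma^x(e^{KU})$ and $\eta=K/\sqrt N$. For each coordinate vector $\epsilon_j$,
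$$
\log\gamma^x\big(e^{\pm K\sqrt N(\rho-\rho^x)\cdot\epsilon_j}\big)=N\big(\phi(x\pm\eta\epsilon_j)-\phi(x)\mp\eta\,\partial_j\phi(x)\big).
$$
Both quantities are nonnegative by convexity, so each is at most their sum. Hence
$$
B_K(x)\le\log(2\kappa)+N\sum_{j=1}^\kappa\big(\phi(x+\eta\epsilon_j)+\phi(x-\eta\epsilon_j)-2\phi(x)\big).
$$
The function $\partial_j\phi$ is increasing in $x_j$ and takes values in $[0,1]$. So the integral of the $j$-th second difference over $x_j\in\mathbb R$ is at most $\eta^2$. It follows that
$$
\frac1{|\square|}\int_\square B_K(x)\,dx\le\frac{CK^2}\delta. \tag{4.3}
$$

*Step 2: the random tilt.* Fix $x$. Let $R_0=1+\gamma^x(U)$, which is at most $1+B_1$ by Jensen's inequality, and let $R_j=2^jR_0$. Let $O_j$ be the oscillation of $\sqrt NW_N$ on the deterministic set $\{U\le2R_j\}$. By (2.11), $\|O_j\|_{L^4}\le CR_j$. By Markov's inequality, this set has $\gamma^x$-mass at least $1/2$. Therefore, for every $K$,
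$$
\nu^x\{R_j<U\le2R_j\}\le2e^{O_j}\gamma^x\{U>R_j\}\le2\exp(O_j+B_K-KR_j).
$$
We choose $K$ to be the random integer $K_j=\lceil O_j/R_j\rceil+2$, for which $\mathbb P(K_j=K)\le CK^{-4}$. When $B_{K_j}\le R_j$, the right side is at most $2e^{-R_j}$. Otherwise we bound the left side by $1$. Summing over $j$, we obtain
$$
\begin{aligned}
\mathbb E\nu^x(U)&\le R_0+\sum_{j\ge0}2R_j\Big(2e^{-R_j}+C\sum_{K\ge1}K^{-4}\mathbf 1_{\{R_j<B_K\}}\Big)\\
&\le C+C\sum_{K\ge1}K^{-4}B_K(x).
\end{aligned}
$$
The last step uses the geometric growth of $R_j$. Averaging over $\square$ and applying (4.3) completes the proof. ∎

The next argument compares the Gibbs measure with its image under a single spin change, in a spirit close to [5].

*Proof of Theorem 1.5(2).* Let $\nu(n)$ be the Gibbs probability of $\Sigma(n)$, extended by zero to all integer vectors, and let $\bar\nu=\mathbb E\nu$. We have $\nu(n)\propto\omega(n)e^{\Psi(n)}$, where
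$$
\omega(n)=\pi_N(n/N)e^{N\mathsf G(n/N)},\qquad\mathsf G(\rho)=G(\rho(h))+x\cdot\rho-t\xi\Big(\int\tau\tau^\intercal d\rho\Big).
$$
The function $\mathsf G$ is $C^2$. For a move $e$, put $\vartheta(n)=\omega(n+e)/\omega(n)$. Write $\langle\cdot\rangle$ for the Gibbs measure. By (2.5) with $e'=e$,
$$
\nu(n+e)=\vartheta(n)\langle X\mathbf 1_{\Sigma(n)}\rangle,\qquad\nu(n+2e)=\vartheta(n)\vartheta(n+e)\langle Y\mathbf 1_{\Sigma(n)}\rangle. \tag{4.4}
$$
We apply Lemma 2.2 with $\mu=e^{N\mathsf G(\mathsf L_N)}P_1^{\otimes N}$.

*Step 1: the boundary is negligible.* Suppose that $e=\delta_{(b,s)}-\delta_{(a,s)}$, where $a$ maximizes $n(\cdot,s)$. Then (4.2), (4.4) and (2.6) give
$$
\bar\nu(n+e)\ge\frac{cN}{n(b,s)+1}\,\bar\nu(n).
$$
Hence there is $c_1>0$ such that, whenever $n(b,s)\le3c_1N$, some move that increases this entry at least doubles $\bar\nu$. Iterating, we get $\bar\nu(n)\le2^{-\lfloor c_1N\rfloor}$ whenever an entry of $n$ is at most $2c_1N$.

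Let $\mathcal G$ be the set of count vectors with all entries at least $c_1N$. For every move $e$, the complements of $\mathcal G$ and of $\mathcal G+e$ then have $\bar\nu$-mass at most $C/N$.

*Step 2: translation by a move.* On $\mathcal G$, we have $\vartheta(n)\le C$ and $\vartheta(n)^2=\vartheta(n)\vartheta(n+e)+O(1/N)$. By the Cauchy–Schwarz inequality, (2.6), (2.8) and (4.4),
$$
\mathbb E\sum_{n\in\mathcal G}\frac{\nu(n+e)^2}{\nu(n)}\le\sum_{n\in\mathcal G}\vartheta(n)^2\,\mathbb E\langle X^2\mathbf 1_{\Sigma(n)}\rangle\le\sum_{n\in\mathcal G}\bar\nu(n+2e)+\frac CN\le1+\frac CN.
$$
Expanding the square and using Step 1, we deduce that
$$
\mathbb E\sum_{n\in\mathcal G}\frac{(\nu(n+e)-\nu(n))^2}{\nu(n)}\le\frac CN.
$$
The Cauchy–Schwarz inequality and Step 1 then give
$$
\mathbb E\sum_n|\nu(n+e)-\nu(n)|\le CN^{-1/2}. \tag{4.5}
$$

By assumption, there is a move $e$ that changes $y\cdot m_N$ by a nonzero amount $\zeta/N$. On each line $n+\mathbb Ze$, the maximum of $\nu$ is at most the total variation of $\nu$ along that line. The slab $\{|y\cdot m_N-z|\le r\}$ contains at most $1+2rN/|\zeta|$ points of each line. Its probability is thus at most
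$$
\big(1+2rN/|\zeta|\big)\sum_n|\nu(n+e)-\nu(n)|
$$
for every $z$. The claim follows from (4.5). ∎

### 4.3. The large deviation principle in the general setting

We return to arbitrary $P_1$, $\lambda$ and $q$. We use two standard estimates.

**(I)** If every configuration in the Gaussian part of the model is replaced by one at $\ell^1$-distance at most $\varepsilon N$, the expected free energy changes by at most $C\varepsilon$. Indeed, the covariances and the correction terms change by at most $C\varepsilon N$, so Gaussian interpolation applies.

**(C)** For each $\varepsilon>0$ there is $c>0$ such that, for every nonzero finite deterministic measure $\mu$ on $\mathsf B^N$, the variable $N^{-1}\log\iint e^{H_N^0}d\mu\,d\mathfrak R$ is within $\varepsilon$ of its mean with probability at least $1-c^{-1}e^{-cN}$.

To check (C), suppose first that $q$ is a step path. By the invariance property of cascades [18, Section 2.3], the logarithm of the integral is a $C\sqrt N$-Lipschitz function of the Gaussian variables at the root, plus a difference of two terms. Each of these terms is distributed as the logarithm of the total mass of the unnormalized cascade, which has exponential tails. A general $q$ is a uniform limit of step paths $q'$. Given $\mathfrak R$, both free energies satisfy Gaussian concentration, and their conditional means differ by at most $C\|q-q'\|_\infty$. This proves (C).

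Equip $\mathcal M$ with the distance $\mathsf d(\rho,\rho')=\int\mathsf d_1(\rho_\chi,\rho'_\chi)\,d\lambda(\chi)$, where $\mathsf d_1$ is the $1$-Wasserstein distance. Simple measures are dense for $\mathsf d$.

**Lemma 4.1.** *Formula (1.3) does not depend on the partition. It defines a $\mathsf d$-Lipschitz function, which therefore extends uniquely to a bounded Lipschitz function on $\mathcal M$.*

*Proof.* Suppose that two cells carry the same $\nu$. Replacing their paths by their weighted average leaves $\mathbf p$ unchanged. By convexity of $\psi_\nu^*$, it does not decrease the expression in (1.3). So refining the partition does not change the supremum.

Given simple $\rho,\rho'$ on a common partition, choose configurations $\sigma,\sigma'$ whose empirical measures on the groups converge to the $\nu_s$ and $\nu_s'$, and such that $N^{-1}\sum_i|\sigma_i-\sigma_i'|\to\mathsf d(\rho,\rho')$. Both constrained partition functions are averages over the permutations that preserve the groups. Now apply (I) and Theorem 1.2. ∎

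*Proof of Theorem 1.3.* The magnetization lies in a fixed ball, and $F_N^G$ is $1$-Lipschitz in $G$ for the uniform norm on this ball. By separability, it suffices to prove that $F_N^G\to\inf J^G$ almost surely for each bounded Lipschitz $G$. Convergence of the expectations then follows from (C). The LDP follows as in [7], from the identity
$$
N^{-1}\log\langle e^{N\Gamma(m_N)}\rangle_N^G=F_N^G-F_N^{G+\Gamma}
$$
for bounded continuous $\Gamma$, and from Bryc's theorem [11, Theorem 4.4.13]. Here we use that $I$ is lower semicontinuous and infinite outside a ball.

Choose increasing sequences of finite partitions of $\mathsf B$ and of $\mathbb R^L$ that generate the Borel sets, the $j$-th partition of $\mathsf B$ having mesh at most $1/j$. Null cells are ignored. Let $h_j$ be the conditional expectation of $h$ under $M=P_1\otimes\lambda$, given the $j$-th product partition. Let $F_{N,j}^G$ be the free energy with $h_j$ in place of $h$.

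*Step 1: replacing $h$ by $h_j$.* Fix $\eta,K>0$. Since $h_j\to h$ boundedly and $M$-almost everywhere, the exponential Markov inequality gives, for large $j$ and all $N$,
$$
M^{\otimes N}\{\mathsf L_N(|h-h_j|)>\eta\}\le e^{-KN}.
$$
The Gaussian expectation of $e^{H_N^0}$ is $1$. By the Markov inequality and the Borel–Cantelli lemma, this event almost surely contributes at most $e^{(\|G\|_\infty+1-K)N}$ to either partition function, for large $N$. By Jensen's inequality and (C), both partition functions are eventually at least $e^{-CN}$, with $C$ independent of $j$. Taking $K$ large and $\eta$ small, we get almost surely
$$
\lim_{j\to\infty}\limsup_{N\to\infty}|F_N^G-F_{N,j}^G|=0.
$$

*Step 2: the discretized model.* Let $\mathcal M_j$ consist of the $\rho\in\mathcal M$ whose density with respect to $M$ is constant on the product cells. Note that $\rho(h_j)=\rho(h)$ for such $\rho$.

Condition on the patterns, and round each spin to a fixed point of its cell. By (I) and (C), this changes $F_{N,j}^G$ asymptotically by at most $C/j$. The rounded partition function is a sum over polynomially many empirical measures. By (C), a union bound, Stirling's formula and Theorem 1.2, its free energy converges almost surely to
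$$
\min_{\rho\in\mathcal M_j}\big\{\operatorname{Ent}(\rho\,|\,M)+\mathcal F(\hat\rho)-G(\rho(h))\big\},
$$
where $\hat\rho$ is the rounding of $\rho$. Since $\mathsf d(\rho,\hat\rho)\le1/j$, Lemma 4.1 yields
$$
\limsup_{N\to\infty}\big|F_{N,j}^G-\inf_{\mathcal M_j}J^G\big|\le C/j.
$$

*Step 3: removing the discretization.* Let $\rho\in\mathcal M$ have finite entropy. The conditional expectations of its density define measures $\rho_j\in\mathcal M_j$. These have no larger entropy and converge to $\rho$ in total variation, hence also for $\mathsf d$. So $\limsup_jJ^G(\rho_j)\le J^G(\rho)$. Since $\mathcal M_j\subset\mathcal M$, we conclude that $\inf_{\mathcal M_j}J^G\to\inf_{\mathcal M}J^G$. ∎
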